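# Optimal Approximation of the Geometric Median Using Medoids, with and without Outliers: A Proof of the Star Steiner Ratio Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Many clustering and robust aggregation methods choose their center among the data points. For the 1-center and 1-mean costs, this restriction loses a factor of 2. For the sum of Euclidean distances, the worst-case loss is called the star Steiner ratio. Fekete and Meijer conjectured that it equals $4/\pi$ in the plane and $4/3$ in three dimensions. This paper proves both conjectures. In every dimension $d\ge2$, the ratio equals the mean distance between two uniform points of the unit sphere. We also show that the regular $n$-gon is a worst planar input for every $n\ge19$. The proof discards points until all remaining candidates are equally good centers. It then uses a weighted 1-mean identity and a dual measure to compare the remaining points with their projections onto a sphere. As a consequence, we obtain the exact loss from using medoids in Euclidean $k$-median clustering with outliers.

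## 1 Introduction

Summarizing a set of vectors by one center is a basic step in facility location, clustering, and distributed learning. The *geometric median* minimizes the total distance to the vectors. The *medoid* minimizes the same cost among the vectors themselves. It is always an actual input, and it can be computed from pairwise distances alone (Newling and Fleuret 2017).

Yi et al. (2024) build Byzantine-resilient aggregation rules from centers of this kind. They try each data point as the center of a cluster with outliers, and compare the best one with an unrestricted center on an optimal set of inliers. For the 1-mean cost, the comparison rests on the expansion of squared distances about the centroid. They treat the 1-center and 1-mean costs and obtain the factor 2 for both.

For the 1-median cost, the corresponding factor has been unknown even in the plane and without outliers. The segments joining the medoid to the data form a *minimum star*, and those joining the geometric median to the data form a *minimum Steiner star*. The supremum $\rho_d$ of the ratio of their lengths in $\mathbb R^d$ is the *star Steiner ratio*. Fekete and Meijer (2000) conjectured that $\rho_2=4/\pi$ and $\rho_3=4/3$, the values approached by points spread evenly over a circle and a sphere.

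**Related work.** Fekete and Meijer proved $\rho_d\le\sqrt2$. Dumitrescu and Tóth (2008) improved this in dimensions two and three. Dumitrescu, Tóth, and Xu (2009) obtained the bounds in Table 1, which to our knowledge were the best available. Their argument already compares the input with points on a sphere.

Sums of distances on a sphere are well understood (Fejes Tóth 1956; Björck 1956; Alexander and Stolarsky 1974). The difficulty is that the input points lie at different distances from their geometric median.

| Dimension | Previous upper bound | Exact value (this paper) |
|---|---|---|
| $2$ | $1.3631$ | $4/\pi=1.2732\ldots$ |
| $3$ | $1.3833$ | $4/3=1.3333\ldots$ |

*Table 1: The star Steiner ratio in dimensions two and three.*

**Main contributions.** This paper 1) determines $\rho_d$ for every $d\ge2$; 2) determines the worst ratio for exactly $n$ points, in the plane when $n\ge19$ and in dimension at least $n-1$ when $n\ge6$; 3) gives the exact loss from using medoids in $k$-median clustering with outliers.

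Our first two steps resemble those in the 1-mean analysis of Yi et al., which builds on Banerjee, Ostrovsky, and Rabani (2021): pass to a suitable subset of the points, then expand squared distances about its centroid. We select the subset by linear programming, using standard arguments for distance games and completely mixed games (Gross 1964; Kaplansky 1945). The expansion applies because a geometric median is the centroid for inverse-distance weights (Weiszfeld 1937). The main new step uses the dual solution of the linear program to pay for the error caused by unequal radii.

**Outline.** Section 2 sets up the problem and recalls facts about sums of distances. Section 3 states the guarantees. Section 4 describes the proof, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Medoids and Geometric Medians

### 2.1 Problem Setup

Throughout, $d,n\ge2$ and $\|\cdot\|$ is the Euclidean norm.

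**Definition 1 (Star Steiner ratio).** Let
$$
\rho_{d,n}:=\sup\ \frac{\min_{j}\sum_{i}\|x_i-x_j\|}{\min_{o\in\mathbb R^d}\sum_i\|x_i-o\|},
$$
where the supremum is over $x_1,\dots,x_n\in\mathbb R^d$ that are not all equal. Let $\rho_d:=\sup_n\rho_{d,n}$.

It is convenient to allow weights. For finite signed measures $\eta,\zeta$ with compact support, write
$$
U_\eta(x):=\int\|x-y\|\,d\eta(y),\qquad I(\eta,\zeta):=\int U_\eta\,d\zeta,\qquad I(\eta):=I(\eta,\eta).
$$
Thus $U_\mu(x)$ is the cost of the center $x$ for the weighted data $\mu$. The form $I(\cdot,\cdot)$ is symmetric and bilinear.

**Definition 2 (Spherical constants).** Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, and let
$$
c_d:=I(\sigma)=\frac{2^{d-1}\,\Gamma(d/2)^2}{\sqrt\pi\,\Gamma(d-1/2)} .
$$
Let $e_{d,n}$ be the maximum of $I(\lambda)$ over probability measures $\lambda$ on this sphere with at most $n$ atoms.

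In particular, $c_2=4/\pi$, $c_3=4/3$, and $c_d\to\sqrt2$ as $d\to\infty$.

### 2.2 Sums of Distances

The next two lemmas collect classical facts. Appendix A proves them in the form we need.

**Lemma 1 (Crofton representation).** *There is a measure $dH$ on the open half-spaces of $\mathbb R^d$ such that*
$$
\|x-y\|=\int|1_H(x)-1_H(y)|\,dH .
$$
*For every compactly supported finite signed measure $\beta$ of total mass zero,*
$$
U_\beta(x)-U_\beta(y)=-2\int\beta(H)\big(1_H(x)-1_H(y)\big)\,dH, \tag{1}
$$
$$
I(\beta)=-2\int\beta(H)^2\,dH\le0 . \tag{2}
$$
*Moreover, the kernel $P(x,y):=1-\frac{\|x-y\|}{\|x\|+\|y\|}$ is positive semidefinite on $\mathbb R^d\setminus\{0\}$.*

**Lemma 2 (Points on a sphere).**

1. *$e_{d,n}\le c_d$ and $c_d\ge4/\pi$.*
2. *$e_{2,n}=\frac2n\cot\frac{\pi}{2n}$, attained by equal weights on a regular $n$-gon.*
3. *If $d\ge n-1$, then $e_{d,n}=\sqrt{2-2/n}$, attained by equal weights on a regular simplex.*

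## 3 A Tight Guarantee for Medoids

### 3.1 Median Clustering with Outliers

**Definition 3 ($k$-median clustering with outliers).** Given $n$ points in $\mathbb R^d$ and integers $k\ge1$ and $0\le f<n$, choose $k$ centers and $n-f$ of the points. The goal is to minimize the total distance from the chosen points to their nearest centers.

For $k=1$, Algorithm 1 applies the search of Yi et al. to this cost. It runs in $O(n^2d)$ time and returns the medoid when $f=0$.

> **Algorithm 1: MedianwO**
>
> **Input:** points $x_1,\dots,x_n\in\mathbb R^d$ and an integer $f<n$.
>
> 1. For each $i$, let $\mathrm{cost}_i$ be the sum of the $n-f$ smallest values among $\|x_i-x_1\|,\dots,\|x_i-x_n\|$.
> 2. Return a point $x_j$ with the smallest $\mathrm{cost}_j$.

### 3.2 Analysis of the Algorithm

Our main theorem reduces arbitrary weighted inputs to inputs on a sphere.

**Theorem 1.** *Let $C:=\max\{1.27,\ e_{d,n}\}$. Every probability measure $\mu$ on $\mathbb R^d$ supported on at most $n$ points satisfies*
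$$
\min_{x\in\operatorname{supp}\mu}U_\mu(x)\ \le\ C\cdot\min_{o\in\mathbb R^d}U_\mu(o).
$$

Since $1.27<4/\pi$, this settles the conjecture.

**Theorem 2.** *For every $d\ge2$, the star Steiner ratio is $\rho_d=c_d$. In particular, $\rho_2=4/\pi$ and $\rho_3=4/3$. Furthermore,*

- *$\rho_{2,n}=\frac2n\cot\frac\pi{2n}$ for all $n\ge19$;*
- *$\rho_{d,n}=\sqrt{2-2/n}$ for all $n\ge6$ and $d\ge n-1$.*

**Theorem 3.** *In $k$-median clustering with $f$ outliers in $\mathbb R^d$, restricting the centers to data points multiplies the optimum by at most $c_d$. This factor is the best possible for every fixed $d\ge2$, $k\ge1$, and $f\ge0$. In particular, the approximation ratio of MedianwO is exactly $c_d$.*

**Remark 1.** For an even number of points in the plane, the minimum Steiner star is at most $2/\sqrt3$ times as long as the longest perfect matching (Fekete and Meijer 2000). Theorem 2 therefore bounds the ratio of the minimum star to that matching by $8/(\sqrt3\,\pi)<1.471$. The earlier bound on $\rho_2$ gave about $1.574$.

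**Remark 2.** The constant $1.27$ comes from our estimates. When $e_{d,n}<1.27$, Theorem 1 gives only $\rho_{d,n}\le1.27$. This affects small $n$ and has no effect on $\rho_d$.

## 4 The Two-Measure Framework

In this section we assume that Theorem 1 fails and describe how a contradiction follows.

### 4.1 Discarding Points

In a counterexample with as few points as possible, the weights can be chosen so that every point is a medoid. Duality then supplies a second set of weights. For $x\ne0$, write $r_x:=\|x\|$ and $u_x:=x/r_x$.

**Lemma 3.** *If Theorem 1 fails, then there are a set $S\subset\mathbb R^d\setminus\{0\}$ with $|S|\le n$, probability measures $\mu,\nu$ on $S$, and a number $M>C$ such that*
$$
\int r\,d\mu=1,\qquad\int u\,d\mu=0, \tag{3}
$$
$$
U_\mu(x)=M\quad\text{and}\quad U_\nu(x)=Mr_x\qquad\text{for all }x\in S. \tag{4}
$$

Fix these objects. For $x,y\in S$, we abbreviate
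$$
L:=\|x-y\|,\qquad\delta:=r_x-r_y,\qquad\bar r:=\tfrac12(r_x+r_y),\qquad g_x:=r_x-1 .
$$
We set $\delta^2/L:=0$ when $x=y$.

### 4.2 Bounds from the 1-Mean Cost

By (3), the origin is the centroid of $S$ for the weights $\mu_x/r_x$. Expanding the 1-mean cost for these weights confines $S$ to an annulus. It also limits how fast the radius can change between two points.

**Lemma 4.** *Let $a:=0.738$. Every $x\in S$ satisfies $a\le r_x\le1.532$. Any two distinct points of $S$ satisfy*
$$
\sqrt{1-\delta^2/L^2}\ \ge\ a/\bar r .
$$

### 4.3 Averaging the Two Measures

Let
$$
\alpha:=\tfrac12(\mu+\nu),\qquad\beta:=\nu-\mu,\qquad B:=-I(\beta).
$$
By (2), $B\ge0$. From now on, $\mathbb E$ denotes expectation over independent $x,y\sim\alpha$.

By (4), $U_\alpha=M(1+r)/2$ and $U_\beta=Mg$ on $S$. Since $\int g\,d\mu=0$, we have $B=-M\int g\,d\nu=-2M\,\mathbb Eg$. Consequently,
$$
\mathbb Eg\le0,\qquad \mathbb EL=\frac{M(1+\mathbb Er)}{2}=M\,\mathbb Er+\frac B4 . \tag{5}
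$$

We will show that projecting $S$ onto the unit sphere gives $\mathbb EL\le C\,\mathbb Er+B/4$, which contradicts $M>C$. The projection error is controlled by the kernel
$$
W(x,y):=w_0+w_1\frac{g_x+g_y}{2}-\gamma\,\frac{L}{r_x+r_y},
$$
where
$$
w_0:=\frac1{1+a},\qquad w_1:=\frac a{(1+a)^2},\qquad\gamma:=\frac{1.27}4=0.3175 .
$$

**Lemma 5.** *The kernel $W$ is positive on $S\times S$, and*
$$
\mathbb EL\le C\,\mathbb Er+\mathbb E\big[W\delta^2/L\big].
$$

Because $U_\beta=Mg$, equation (1) writes $\delta$ as an integral over the half-spaces that separate $x$ from $y$. It therefore suffices to bound the weight that $W$ places across a single hyperplane.

**Lemma 6.** *Every half-space $H$ satisfies $\mathbb E\big[W\cdot|1_H(x)-1_H(y)|\big]\le1/5$.*

## 5 Conclusion and Future Work

We have determined the worst-case loss from replacing the geometric median by the medoid in every dimension, with or without outliers. Two questions are left open here. One is whether the regular $n$-gon is also a worst planar input for every $n\le18$. The other is the exact ratio between the minimum star and the maximum matching.

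## Organization of the Appendix

Appendix A proves Lemmas 1 and 2. Appendix B proves Lemmas 3–6 and Theorem 1. Appendix C derives Theorems 2 and 3.

## A Proofs for Sums of Distances

**Proof of Lemma 1.** Parametrize $H=\{z:\langle z,v\rangle>t\}$, with $v$ distributed according to $\sigma$ and $t$ according to Lebesgue measure. The half-spaces that separate $x$ from $y$ have measure $\int|\langle x-y,v\rangle|\,d\sigma(v)$. This is a constant multiple of $\|x-y\|$, and we normalize the constant to 1.

We have
$$
|1_H(x)-1_H(y)|=1_H(x)+1_H(y)-2\cdot1_H(x)1_H(y).
$$
Integrating in $y$ against $\beta$ and applying Fubini's theorem gives
$$
U_\beta(x)=\int\beta(H)\big(1-2\cdot1_H(x)\big)\,dH .
$$
This implies (1). Integrating in $x$ against $\beta$ gives (2). The integrals are finite because $\beta(H)=0$ unless the boundary of $H$ meets a fixed ball containing the support of $\beta$.

Since $|1_H(x)-1_H(y)|$ equals its own square,
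$$
\|x\|+\|y\|-\|x-y\|=2\int\big(1_H(x)-1_H(0)\big)\big(1_H(y)-1_H(0)\big)\,dH .
$$
This kernel is positive semidefinite. So is
$$
\frac1{\|x\|+\|y\|}=\int_0^\infty e^{-t\|x\|}e^{-t\|y\|}\,dt .
$$
Their product is $P$, which is positive semidefinite by the Schur product theorem. ∎

**Proof of Lemma 2.** Let $\lambda,\eta$ be probability measures, and suppose that $U_\eta$ equals a constant $m$ on both supports. Then (2) gives
$$
0\ge I(\lambda-\eta)=I(\lambda)-m . \tag{6}
$$

*Part 1.* By symmetry, $U_\sigma=c_d$ on the sphere. Hence (6) gives $I(\lambda)\le c_d$ for every probability measure $\lambda$ on the sphere. Taking $\lambda$ uniform on a great circle gives $c_d\ge c_2=4/\pi$.

*Part 2.* By adding atoms of weight zero, assume that $\lambda$ is carried by $n$ distinct angles $\theta_1,\dots,\theta_n$ in cyclic order. Let the arc from $\theta_i$ to $\theta_{i+1}$ have length $\ell_i\in(0,2\pi)$ and midpoint $m_i$. On this arc, define
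$$
V(\theta):=\frac{\cos((\theta-m_i)/2)}{\cos(\ell_i/4)} .
$$
Then $V$ is continuous and $V(\theta_i)=1$ for every $i$. Computing the jumps of $V'$ shows that $V''+V/4=2\eta$ as distributions on the circle, where $\eta$ has mass
$$
\tfrac14\big(\tan(\ell_{i-1}/4)+\tan(\ell_i/4)\big)
$$
at $\theta_i$.

Applying the same differential operator to the chord length $2|\sin(\theta/2)|$ gives twice the unit mass at $0$. The homogeneous equation has no nonzero $2\pi$-periodic solution. Therefore $V=U_\eta$ on the circle.

By convexity of the tangent, the total mass of $\eta$ satisfies
$$
|\eta|=\tfrac12\sum_i\tan(\ell_i/4)\ge\tfrac n2\tan\tfrac\pi{2n}.
$$
Applying (6) to $\eta/|\eta|$ gives $I(\lambda)\le1/|\eta|\le\frac2n\cot\frac\pi{2n}$. When the arcs are equal, $\eta/|\eta|$ has equal weights and attains this bound.

*Part 3.* For weights $\lambda_i$ on unit vectors $u_1,\dots,u_n$, the Cauchy–Schwarz inequality gives
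$$
I(\lambda)^2\le\Big(\sum_{i\ne j}\lambda_i\lambda_j\Big)\Big(\sum_{i,j}\lambda_i\lambda_j\|u_i-u_j\|^2\Big)\le\Big(1-\frac1n\Big)\cdot2 .
$$
A regular simplex with $n$ unit vertices centered at the origin has side $\sqrt{2n/(n-1)}$ and attains equality. ∎

## B Proof of the Main Inequality

**Proof of Lemma 3.** Call $(\mu,o)$ a *counterexample* if $\mu$ is a probability measure supported on at most $n$ points and
$$
\min_{x\in\operatorname{supp}\mu}U_\mu(x)>C\,U_\mu(o).
$$
Let $S$ be the support of a counterexample with the fewest atoms, and let $D=(\|x-y\|)_{x,y\in S}$.

Consider any point $o$ that occurs in a counterexample with support $S$. Since $C>1$, we have $o\notin S$. Put $b:=(\|x-o\|)_{x\in S}$, and consider the dual pair of linear programs
$$
\min\{b^\top p: Dp\ge\mathbf 1,\ p\ge0\},\qquad\max\{\mathbf 1^\top q: Dq\le b,\ q\ge0\}.
$$
Rescaling the counterexample shows that the first program is feasible and has value less than $1/C$. Its objective is nonnegative, so it has an optimal vertex $p$.

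After normalization, $p$ forms a counterexample with $o$. By the minimality of $S$, all coordinates of $p$ are positive. A vertex has $|S|$ linearly independent tight constraints, and none of the constraints $p\ge0$ is tight. Thus $D$ is invertible and $Dp=\mathbf 1$. By complementary slackness, an optimal dual solution $q\ge0$ satisfies $Dq=b$.

The vector $p=D^{-1}\mathbf 1$ does not depend on $o$. Let $\mu$ be its normalization, so that $U_\mu$ equals a constant $M$ on $S$. Now choose $o$ to minimize $U_\mu$. The pair $(\mu,o)$ is still a counterexample, so the preceding argument applies to this $o$. Let $\nu$ be the normalization of the resulting $q$, which is nonzero because $b>0$.

Translate and scale so that $o=0$ and $U_\mu(0)=1$, keeping the name $M$ for the rescaled constant. Then $M>C$. Since $0\notin S$, the function $U_\mu$ is differentiable at its minimizer $0$. Its gradient there is $-\int u\,d\mu$, which proves (3).

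Finally, $U_\nu=M'r$ on $S$ for some constant $M'$. Evaluating $I(\mu,\nu)$ in both orders gives $M'=M$, which proves (4). ∎

**Proof of Lemma 4.** Let
$$
h:=\int\frac{d\mu}{r},\qquad r_-:=\sqrt{\frac{M^2-1}{h}} .
$$
By (3), the weighted 1-mean cost of a center $x$ is
$$
\int\frac{\|x-z\|^2}{r_z}\,d\mu(z)=h\,r_x^2+1 .
$$
For $x\in S$, define $\psi_x(z):=\|x-z\|-Mr_z$. Using $U_\mu(x)=M$, we obtain
$$
\int\frac{\psi_x(z)^2}{r_z}\,d\mu(z)=h\,r_x^2+1-2M^2+M^2=h\,(r_x^2-r_-^2). \tag{7}
$$
In particular, $r_x\ge r_-$ for every $x\in S$.

*The range of the radii.* Let $m:=\int z\,d\mu(z)$. By (3), $m=\int(r_z-r_-)u_z\,d\mu(z)$, so $\|m\|\le1-r_-$. By convexity, $\|x-m\|\le U_\mu(x)=M$ for $x\in S$. Hence
$$
r_x\le r_+:=M+1-r_- .
$$
Integrating $(r-r_-)(r_+-r)/r\ge0$ against $\mu$ gives
$$
r_-r_+h\le r_-+r_+-1=M .
$$
Substituting $h=(M^2-1)/r_-^2$ yields
$$
(M^2-1)\,r_+\le Mr_-=M(M+1-r_+).
$$
Since $M>1.27$, it follows that
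$$
r_+\le1+\frac1{M^2+M-1}<1+\frac1{1.8829}<1.532,\qquad r_-=M+1-r_+>0.738 .
$$

*The change in radius.* Let $t_x:=\sqrt{r_x^2-r_-^2}$. By (7), the function $\psi_x$ has norm $\sqrt h\,t_x$ in $L^2(\mu/r)$. The measure $\mu/r$ has total mass $h$, and $|\psi_x-\psi_y|\le L$ pointwise. The triangle inequality in this space therefore gives $|t_x-t_y|\le L$. Thus
$$
2\bar r\,|\delta|=|t_x^2-t_y^2|\le L\,(t_x+t_y)\le2L\sqrt{\bar r^2-r_-^2},
$$
where the last step uses the concavity of $r\mapsto\sqrt{r^2-r_-^2}$ on $[r_-,\infty)$. For $x\ne y$, this rearranges to
$$
1-\frac{\delta^2}{L^2}\ge\frac{r_-^2}{\bar r^2}\ge\frac{a^2}{\bar r^2}.\qquad∎
$$

**Proof of Lemma 5.** The function $t\mapsto t/(t+a)$ is concave for $t>0$, so it lies below its tangent at $t=1$. Since $\bar r\ge a$,
$$
\frac12\le\frac{\bar r}{\bar r+a}\le w_0+w_1\frac{g_x+g_y}2 . \tag{8}
$$
Together with $L\le r_x+r_y$, this gives $W\ge\frac12-\gamma>0$.

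The law of cosines gives $L^2=\delta^2+r_xr_y\|u_x-u_y\|^2$. For $x\ne y$, Lemma 4 then yields
$$
L-\sqrt{r_xr_y}\,\|u_x-u_y\|=\frac{\delta^2/L}{1+\sqrt{1-\delta^2/L^2}}\le\frac{\bar r}{\bar r+a}\cdot\frac{\delta^2}{L}. \tag{9}
$$
For $x=y$, the two outer expressions are zero.

Place mass proportional to $\alpha_x\sqrt{r_x}$ at $u_x$ for each $x\in S$. This defines a probability measure on the unit sphere with at most $n$ atoms. Since $e_{d,n}\le C$,
$$
\begin{aligned}
\mathbb E\big[\sqrt{r_xr_y}\,\|u_x-u_y\|\big]&\le C\,(\mathbb E\sqrt r)^2\\
&=C\,\mathbb Er-\frac C2\,\mathbb E(\sqrt{r_x}-\sqrt{r_y})^2\\
&\le C\,\mathbb Er-\gamma\,\mathbb E\frac{\delta^2}{r_x+r_y}.
\end{aligned} \tag{10}
$$
The last step uses $(\sqrt{r_x}+\sqrt{r_y})^2\le2(r_x+r_y)$ and $C/4\ge\gamma$. Adding the expectation of (9) to (10) and applying (8) proves the lemma. ∎

**Proof of Lemma 6.** Let $s_x:=2\cdot1_H(x)-1\in\{-1,1\}$. Since $2|1_H(x)-1_H(y)|=1-s_xs_y$, it suffices to show that
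$$
\mathbb EW-\mathbb E[s_xs_yW]\le0.4 .
$$
We use the numerical bounds $w_0<0.5754$, $w_1<\frac14$, and $w_0-\gamma>\frac14$.

By Lemma 4, $(g+0.262)(0.532-g)\ge0$ on $S$. Hence $g^2\le0.27\,g+0.14$. Since $\mathbb Eg\le0$ by (5),
$$
\mathbb Eg^2\le0.14 . \tag{11}
$$

*The first term.* Apply $1/t\ge1-t/4$ with $t=r_x+r_y$. By symmetry in $x,y$ and the identity $U_\alpha=M(1+r)/2$,
$$
\begin{aligned}
\mathbb E\frac L{r_x+r_y}&\ge\mathbb E\Big[U_\alpha(x)\Big(1-\frac{r_x}2\Big)\Big]\\
&=\frac M4\big(2-\mathbb Eg-\mathbb Eg^2\big)\ \ge\ 1.86\,\gamma .
\end{aligned}
$$
Using $\mathbb Eg\le0$ again, we get
$$
\mathbb EW\le w_0-1.86\,\gamma^2<0.5754-0.1874=0.388 .
$$

*The second term.* Write
$$
W=(w_0-\gamma)+w_1\frac{g_x+g_y}2+\gamma P(x,y).
$$
The kernel $P$ is positive semidefinite by Lemma 1. Therefore
$$
\begin{aligned}
\mathbb E[s_xs_yW]&\ge(w_0-\gamma)(\mathbb Es)^2+w_1(\mathbb Es)\,\mathbb E[sg]\\
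&\ge-\frac{w_1^2\,(\mathbb E[sg])^2}{4(w_0-\gamma)}\ \ge\ -\frac{0.14}{16}\ >\ -0.009 .
\end{aligned}
$$
The second inequality completes the square in $\mathbb Es$. The third uses $(\mathbb E[sg])^2\le\mathbb Eg^2$ and (11).

Since $0.388+0.009<0.4$, the lemma follows. ∎

**Proof of Theorem 1.** Suppose the theorem fails, and take the objects of Section 4. For $x,y\in S$, we have $M\delta=U_\beta(x)-U_\beta(y)$. By (1) and the Cauchy–Schwarz inequality,
$$
M^2\delta^2\le4L\int\beta(H)^2\,|1_H(x)-1_H(y)|\,dH .
$$
Since $W>0$, it follows that
$$
\begin{aligned}
\mathbb E\big[W\delta^2/L\big]&\le\frac4{M^2}\int\beta(H)^2\ \mathbb E\big[W\cdot|1_H(x)-1_H(y)|\big]\,dH\\
&\le\frac4{5M^2}\int\beta(H)^2\,dH&&\text{by Lemma 6}\\
&=\frac{2B}{5M^2}&&\text{by (2)}\\
&\le\frac B4&&\text{since }M^2>1.27^2>1.6 .
\end{aligned}
$$
Combining this with (5) and Lemma 5 gives
$$
M\,\mathbb Er+\frac B4=\mathbb EL\le C\,\mathbb Er+\frac B4 .
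$$
As $\mathbb Er>0$, we conclude that $M\le C$. This contradicts Lemma 3. ∎

## C Proofs of the Exact Ratios

**Proof of Theorem 2.** By Lemma 2, $\max\{1.27,e_{d,n}\}\le c_d$. Applying Theorem 1 to the empirical measure of the input gives $\rho_d\le c_d$.

For the lower bound, take finite subsets of the unit sphere whose empirical measures $\mu_N$ converge weakly to $\sigma$. The functions $U_{\mu_N}$ are 1-Lipschitz and converge pointwise to $c_d$ on the sphere, so they converge uniformly there. Since $U_{\mu_N}(0)=1$, we obtain $\rho_d\ge c_d$.

The quantity $\frac2n\cot\frac\pi{2n}$ increases with $n$ and equals $1.2703\ldots$ at $n=19$. The quantity $\sqrt{2-2/n}$ exceeds $1.29$ for $n\ge6$. In both stated ranges, Theorem 1 therefore gives $\rho_{d,n}\le e_{d,n}$.

For the regular polygon or simplex of Lemma 2, every vertex has average distance $e_{d,n}$ to the input, while the origin has average distance 1. Hence equality holds. ∎

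**Proof of Theorem 3.** Take an optimal solution with unrestricted centers, and partition its $n-f$ inliers by nearest center. Replace the center of each nonempty part by the medoid of that part. By Theorem 2, the cost of each part grows by a factor of at most $c_d$. For $k=1$, MedianwO returns the best center among the data points, so it satisfies the same bound.

For tightness, take one of the spherical sets from the previous proof, with $N>f$ points. Add $k-1+f$ isolated points that are sufficiently far from the sphere and from one another. Placing one center at the origin and $k-1$ centers at isolated points shows that the unrestricted optimum is at most $N$.

Moving the first center to any point of the spherical set gives a solution with data centers and cost at most $2N$. An optimal solution with data centers therefore uses none of the large distances. It must place a center on the sphere, and every isolated point must be a center or an outlier.

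The isolated points thus use all $k-1$ remaining centers and all $f$ outliers. The whole spherical set is served by one of its own points, at cost $(c_d-o(1))N$ as $N\to\infty$. ∎
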